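# Variance-Adaptive Algorithms for Group Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For group distributionally robust optimization (DRO) with $m$ groups and losses in $[0,M]$, the known rate after $T$ samples contains the term $\sqrt{M^2m\log m/T}$. We replace $M^2m$ by $M^2+V$, where $V$ is the sum of the groups' loss variances *at an optimal solution*, at the price of a term of order $Mm\log m/T$. The algorithm draws one sample per iteration, does not know the variances, and works for general convex uncertainty sets. Its guarantee is never worse than the known one, and it can save a factor of order $m$ in sample complexity. We prove a nearly matching lower bound for every profile of variances. We also obtain fast rates for smooth losses and a guarantee for unbounded losses with only two moments.

## 1 Introduction

A model with small average loss can still serve some groups of a population poorly. Group DRO guards against this by minimizing the largest group risk (Sagawa et al., 2020). Soma et al. (2022) gave an algorithm with expected optimality gap

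$$O\Big(\sqrt{(G^2D^2+M^2m\log m)/T}\Big),\tag{1}$$

where $G$ is the Lipschitz constant and $D$ the diameter of the domain. They also proved that (1) is optimal in the worst case, up to the logarithm.

Bound (1) treats every group as maximally noisy. In the common case $M\asymp GD$, it makes $m$ groups at least as expensive as $m$ separate learning problems, even if one model fits all groups perfectly. How much of this cost comes from the range of the loss, and how much from actual noise?

**Contributions.** We study the generalized group DRO problem of Soma et al.:

$$\min_{\theta\in\Theta}F(\theta),\qquad F(\theta)=\max_{q\in Q}\sum_{i=1}^m q_iL_i(\theta),\qquad L_i(\theta)=\mathbf E_{z\sim P_i}[\ell(\theta;z)].$$

Here $Q$ is a closed convex subset of the simplex $\Delta_m$ containing the uniform vector. Group DRO is the case $Q=\Delta_m$. An oracle call returns a fresh sample from a group of our choice. Fix a minimizer $\theta^*$ and put

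$$\sigma_i^2=\operatorname{Var}_{z\sim P_i}[\ell(\theta^*;z)],\qquad V=\sum_{i=1}^m\sigma_i^2 .$$

For losses in $[0,M]$ we have $V\le mM^2/4$. Table 1 lists our results.

| Reference | Expected gap, up to constants | Setting |
|---|---|---|
| Soma et al. | $\sqrt{\frac{G^2D^2+M^2m\log m}{T}}$ | group DRO |
| **Theorem 1** | $\sqrt{\frac{G^2D^2+(M^2+V)\log m}{T}}+\frac{Mm\log m}{T}$ | any $Q$; $V$ unknown |
| **Theorem 2** | $\sqrt{\frac{\tau^2D^2+V\log m}{T}}+\frac{(H+G^2/M)D^2+Mm\log m}{T}$ | any $Q$; $H$-smooth; $V$ known |
| **Theorem 3** | $\sqrt{\frac{(G^2D^2+\bar V\log m)\log T}{T}}$ | group DRO; unbounded losses |
| **Theorem 4** (lower bound) | $\min\Big\{M,\sqrt{\frac{G^2D^2+V}{T}}+\frac{Mm}{T}\Big\}$ | group DRO; $M\le GD$ |

*Table 1. Here $\tau^2$ bounds the within-group gradient variances at $\theta^*$, and $\bar V$ is a sum of known variance bounds valid on all of $\Theta$.*

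- Our main result, Theorem 1, strengthens (1) with the same assumptions, the same prior knowledge and the same cost per iteration.
- For smooth losses, Theorem 2 leaves only variances at the optimum in the $T^{-1/2}$ term.
- Theorem 3 removes the range $M$ altogether when the variances are bounded everywhere.
- Theorem 4 shows that, for $M\le GD$, the expected gap in Theorem 1 is optimal up to a factor $O(\log m)$. If also $V\ge M^2$, its high-probability form is optimal up to a constant for small failure probabilities.

### 1.1 Our techniques

**Algorithms.** We start from the no-regret dynamics of Soma et al., in which a $\theta$-player runs gradient descent against a bandit algorithm for $q$. The $q$-player pays for the second moments of its estimates along the iterates. These can be large even if $V=0$.

We charge this cost to the $\theta$-player by adding a small quadratic penalty to its loss. The penalized loss is still convex, so the $\theta$-player's regret bound moves the cost from the iterates to $\theta^*$. This is a game version of variance regularization (Maurer and Pontil, 2009; Namkoong and Duchi, 2017).

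The right learning rate depends on the unknown $V$. We give each round a weight that serves both as its learning rate and as its share of the output. The weight grows slowly up to a cap and shrinks whenever a penalty is paid, somewhat as in RMSProp. If it stays near the cap, the usual $\log m$ regret term is negligible. Otherwise the accumulated penalties cancel that term. Adaptation therefore costs no additional logarithm.

For unbounded losses, we predict each risk from a small stored batch and discard the batch whenever its group is selected. A coupling shows that the iterates cannot overfit these batches. This is in the spirit of the reusable holdout (Dwork et al., 2015).

We also use several standard devices: optimistic updates (Rakhlin and Sridharan, 2013), logarithmic score updates (Cesa-Bianchi et al., 2007), stored gradients (Defazio et al., 2014), and truncation in the style of Catoni (2012).

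**Lower bound.** We extend the two-point construction of Soma et al. to unequal variances. Two elementary families with $V=0$ give the remaining terms.

### 1.2 Related work

Worst-case sample bounds of order $m\log m/\varepsilon^2$ also appear in Haghtalab et al. (2022), Carmon and Hausler (2022), and Zhang et al. (2023). The last paper covers the average top-$k$ risk. Nemirovski et al. (2009) allow unbounded losses, but they sample every group in each step, so $m$ multiplies $G^2D^2$.

The closest work beyond the worst case is Nguyen et al. (2024). They reduce the dependence on $m$ when, at every $\theta$, a few groups have risks well above all the others. Hanashiro and Jaillet (2023) give bounds in terms of suboptimality gaps. Our results are complementary: they need no separation and apply when all group risks tie.

For binary classification, fast rates are known in the realizable and small-error cases (Blum et al., 2017; Zhang and Zhou, 2025). They can fail under bounded label noise (Hanashiro et al., 2026). Variation bounds for adversarial bandits (Hazan and Kale, 2011; Wei and Luo, 2018) concern the observed loss sequence, which here depends on all the iterates. We know of no earlier bound for convex group DRO in terms of the variances at an optimum.

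**Notations.** We assume $m\ge2$. We write $L=(L_1,\dots,L_m)$, $u=(1/m,\dots,1/m)$, and $\mathbf e_i$ for the $i$th unit vector. The gap of the output $\hat\theta$ is $\varepsilon_T=F(\hat\theta)-F(\theta^*)$. The symbol $\lesssim$ hides universal constants, and $\mathbf E_t$ is expectation given everything before round $t$.

## 2 Examples with small variance at the optimum

**Small optimal losses.** Losses in $[0,M]$ satisfy $V\le M\sum_iL_i(\theta^*)$. For example, $V=0$ for the hinge loss if some $\theta\in\Theta$ separates every group with unit margin. With $M\asymp GD\asymp1$, Theorem 1 then needs

$$O\big((\varepsilon^{-2}+m\varepsilon^{-1})\log m\big)$$

samples, while (1) asks for order $m\varepsilon^{-2}\log m$. For $\varepsilon\le1/m$ this saves a factor of order $m$.

**A few noisy groups.** If the optimal model fits all but $k$ groups exactly, then $V\le kM^2/4$. The algorithm needs to know neither $k$ nor which groups are noisy.

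**Systematic error.** Consider squared loss with responses $y=\langle\theta^*,x\rangle+b_i$ in group $i$, where $x$ is bounded and centered in each group. The loss at $\theta^*$ is the constant $b_i^2$. Thus $V=0$, although the optimal risks may be large.

**Weighted rankings.** Taking $Q$ to be a permutahedron gives the average top-$k$ risk and the weighted rankings of Soma et al. Theorems 1 and 2 bound the full optimality gap for these objectives.

## 3 Algorithms

### 3.1 Algorithm for the general case

**Assumption 1.** The set $\Theta\subset\mathbb R^n$ is compact and convex, with diameter at most $D$. On $\Theta$, each $\ell(\cdot;z)$ is convex, takes values in $[0,M]$, and has a subgradient $\nabla\ell(\cdot;z)$ of norm at most $G$.

For $Y\in\mathbb R^m$, define

$$\mathsf q(Y)=\arg\max_{q\in Q}\{\langle q,Y\rangle-\mathrm{KL}(q\|u)\}.$$

The algorithm keeps scores $S_t\in\mathbb R^m$, predictions $c_t\in\mathbb R^m$ of the group losses, and a weight $w_t>0$.

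> **Algorithm 1.** Given $T$ and $\delta\in(0,1/2]$, set
> $$\lambda=\log\frac{2m}{\delta},\qquad\gamma=\frac{60\lambda}{T},\qquad\bar w=\Big(16mM+\frac{\sqrt{T(G^2D^2+M^2\lambda)}}{\lambda}\Big)^{-1}.$$
> Start from any $\theta_1\in\Theta$, with $S_0=c_1=0$ and $w_1=\bar w/\sqrt m$. For $t=1,\dots,T$:
>
> 1. Let $q_t=\mathsf q(S_{t-1}+w_tc_t)$ and $p_t=(q_t+u)/2$.
> 2. Draw $i=i_t\sim p_t$ and $z_t\sim P_i$. Put
> $$y_t=\ell(\theta_t;z_t),\quad\rho_t=\frac{q_{t,i}}{p_{t,i}},\quad r_t=\frac{w_t(y_t-c_{t,i})}{p_{t,i}},\quad a_t=q_{t,i}r_t^2.$$
> 3. $S_t=S_{t-1}+w_tc_t-\log(1-r_t)\,\mathbf e_i$.
> 4. $c_{t+1}=c_t+mM^2w_t\rho_tr_t\,\mathbf e_i$.
> 5. $\theta_{t+1}=\operatorname{proj}_\Theta\big(\theta_t-\frac{D^2}{\lambda}w_t\rho_t(1+4r_t)\nabla\ell(\theta_t;z_t)\big)$.
> 6. $w_{t+1}=\min\{\bar w,\ w_t(1+\gamma-a_t)\}$.
>
> Return $\hat\theta=\sum_tw_t\theta_t/\sum_tw_t$.

Step 5 is a gradient step on $w_t\rho_ty_t+2a_t$, viewed as a function of $\theta_t$. For group DRO, $\mathsf q$ is the softmax map, so an iteration takes $O(m+n)$ time plus one projection.

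**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\varepsilon_T\lesssim\sqrt{\frac{G^2D^2+(M^2+V)\log(m/\delta)}{T}}+\frac{Mm\log(m/\delta)}{T}.$$

*For $\delta=1/m$, the same bound holds for $\mathbf E[\varepsilon_T]$.*

Appendix B contains the proofs for this section.

**Comparison to Soma et al.** If $T\ge m\log m$, the expectation bound is at most a constant times (1), because $V\le mM^2/4$. For smaller $T$, bound (1) is trivial. Moreover, our proof does not use the optimality of $\theta^*$. It applies to any fixed comparator, with $V$ evaluated there, so a nearly optimal model with little noise is enough.

### 3.2 Algorithm for smooth losses

Suppose that each $\ell(\cdot;z)$ is the restriction of a convex function on $\mathbb R^n$ with $H$-Lipschitz gradient $\nabla\ell$. Let

$$\tau^2=\max_i\mathbf E_{z\sim P_i}\|\nabla\ell(\theta^*;z)-\nabla L_i(\theta^*)\|^2 .$$

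Disagreement between the gradients of different groups does not contribute to $\tau$.

Given a bound $V_0\ge V$, run steps 1–4 of Algorithm 1 with the constant weight

$$w=\big(16mM+\sqrt{V_0T/\log m}\big)^{-1}.$$

Keep a point $\tilde\theta_t\in\Theta$ and one vector $d_{t,j}\in\mathbb R^n$ per group, with $d_{1,j}=0$. After step 1, set

$$h_t=\sum_jq_{t,j}d_{t,j},\qquad\theta_t=\operatorname{proj}_\Theta(\tilde\theta_t-\eta_th_t).$$

In place of steps 5 and 6, set

$$\begin{aligned}g_t&=(1+4r_t)\nabla\ell(\theta_t;z_t),&v_t&=\rho_t(g_t-d_{t,i}),\\ \tilde\theta_{t+1}&=\operatorname{proj}_\Theta(\tilde\theta_t-\eta_t(h_t+v_t)),&d_{t+1,i}&=d_{t,i}+v_t/4,\end{aligned}$$

and leave the other stored vectors unchanged. The step size is $\eta_t=D(36G^2+\sum_{s<t}\|v_s\|^2)^{-1/2}$. Return the average of the $\theta_t$.

**Theorem 2.** *Under Assumption 1 and $H$-smoothness, this algorithm satisfies*

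$$\mathbf E[\varepsilon_T]\lesssim\sqrt{\frac{\tau^2D^2+V_0\log m}{T}}+\frac{(H+G^2/M)D^2+Mm\log m}{T}.$$

The algorithm uses neither $H$ nor $\tau$. If $\tau=V_0=0$, the rate is $O(1/T)$, however noisy the losses are away from $\theta^*$.

### 3.3 Algorithm for group DRO with unbounded losses

**Assumption 2.** The set $\Theta$ is as before, and each $\ell(\cdot;z)$ is convex. There are known numbers $G,\bar\sigma_1,\dots,\bar\sigma_m>0$ such that, for all $i$ and $\theta\in\Theta$,

$$\mathbf E_{z\sim P_i}\|\nabla\ell(\theta;z)\|^2\le G^2,\qquad\operatorname{Var}_{z\sim P_i}[\ell(\theta;z)]\le\bar\sigma_i^2 .$$

Let $\bar V=\sum_i\bar\sigma_i^2$, and let $\psi$ clip its argument to $[-1,1]$.

> **Algorithm 2.** Set $K=\lceil2\log_2T\rceil$, $N=\lfloor T/(2K+4)\rfloor$, $p_i=\bar\sigma_i^2/\bar V$ and $w=\sqrt{\log m/(\bar VN)}$. Store a batch of $K$ samples from each group. Start from $\theta_1\in\Theta$ and $S_0=0$. For $t=1,\dots,N$:
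>
> 1. For each $i$, let $c_{t,i}$ be the median of $\ell(\theta_t;z)$ over batch $i$. Let $q_{t,i}\propto\exp(S_{t-1,i}+wc_{t,i})$.
> 2. Draw $j=j_t\sim p$ and $z_t'\sim P_j$. Put $r_t=w(\ell(\theta_t;z_t')-c_{t,j})/p_j$ and $S_t=S_{t-1}+wc_t+\psi(r_t)\mathbf e_j$.
> 3. Draw $i_t\sim q_t$ and $z_t\sim P_{i_t}$. Put $\theta_{t+1}=\operatorname{proj}_\Theta\big(\theta_t-\frac{D}{G\sqrt N}\nabla\ell(\theta_t;z_t)\big)$.
> 4. Replace batch $i_t$ by $K$ fresh samples.
>
> Return $\hat\theta=\frac1N\sum_t\theta_t$.

**Theorem 3.** *Let $Q=\Delta_m$, $T\ge2$ and $T\ge4mK$. Under Assumption 2, Algorithm 2 uses at most $T$ samples and satisfies*

$$\mathbf E[\varepsilon_T]\lesssim\sqrt{\frac{(G^2D^2+\bar V\log m)\log T}{T}}.$$

This algorithm does more computation than Algorithm 1, since every round evaluates $mK$ stored losses.

## 4 Lower bound for group DRO

**Theorem 4.** *There is a universal $c>0$ with the following property. Let $M\le GD$, $\delta\in(0,1/8]$ and $s_1,\dots,s_m\in[0,M/2]$. Put $V_s=\sum_is_i^2$. For every randomized algorithm making at most $T$ oracle calls, there is a group DRO instance that satisfies Assumption 1, has $\sigma_i\le s_i$ for all $i$, and on which*

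$$\varepsilon_T\ge c\min\Big\{M,\ \sqrt{\frac{G^2D^2+V_s\log(1/\delta)}{T}}+\frac{Mm\log(1/\delta)}{T}\Big\}$$

*with probability greater than $\delta$.*

Taking $\delta=1/8$ gives the last row of Table 1. When $\delta\le\min\{1/m,1/8\}$ and $V_s\ge M^2$, the bound matches Theorem 1, together with the trivial bound $M$, up to a constant.

**Proof outline.** We force each term separately. The term $GD/\sqrt T$ comes from coordinates that are never observed. The term of order $Mm/T$ comes from a rare informative sample hidden in one group. For the variance term, we shift the mean of a group that is sampled little relative to $s_i^2$. This last family has deterministic gradients and obeys the variance bounds at every $\theta$, so it also applies in the settings of Theorems 2 and 3. Appendix C gives the details.

## 5 Conclusion

Up to a logarithm, the number of groups enters the $T^{-1/2}$ term of group DRO only through the total variance at an optimum. One algorithm achieves this without knowing that variance. We leave open whether the term $M^2\log m$ in Theorem 1 can be removed, and whether Theorem 2 holds without knowledge of $V_0$.

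## Appendix A. Preliminaries on online learning

The following two regret bounds are standard. They hold for arbitrary sequences.

**Lemma 1.** *Let $S_0=0$, $S_t=S_{t-1}+h_t+v_t$ and $q_t=\mathsf q(S_{t-1}+h_t)$. Then*

$$\max_{q\in Q}\langle q,S_T\rangle\le\log m+\sum_t\Big(\langle q_t,h_t\rangle+\sum_iq_{t,i}(e^{v_{t,i}}-1)\Big).$$

*Proof.* Let $\Phi(Y)$ be the maximum value in the definition of $\mathsf q(Y)$, and take $Y=S_{t-1}+h_t$. Since $u\in Q$, all entries of $q_t$ are positive. First-order optimality gives, for $q\in Q$,

$$\langle q,Y\rangle-\mathrm{KL}(q\|u)\le\Phi(Y)-\mathrm{KL}(q\|q_t).$$

Adding $\langle q,v_t\rangle$ and maximizing yields $\Phi(S_t)\le\Phi(Y)+\log\sum_iq_{t,i}e^{v_{t,i}}$. Also $\Phi(Y)\le\Phi(S_{t-1})+\langle q_t,h_t\rangle$. Sum over $t$, and use $\log x\le x-1$, $\Phi(0)=0$ and $\mathrm{KL}(q\|u)\le\log m$. ∎

**Lemma 2.** *Let $\eta_t>0$ be nonincreasing and $\tilde\theta_1\in\Theta$. Let $\theta_t=\operatorname{proj}_\Theta(\tilde\theta_t-\eta_th_t)$ and $\tilde\theta_{t+1}=\operatorname{proj}_\Theta(\tilde\theta_t-\eta_t(h_t+v_t))$. For every $\theta\in\Theta$,*

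$$\sum_t\langle h_t+v_t,\theta_t-\theta\rangle\le\frac{D^2}{2\eta_T}+\frac12\sum_t\eta_t\|v_t\|^2 .$$

*Proof.* The two projections and Young's inequality give

$$\begin{aligned}
2\eta_t\langle h_t+v_t,\tilde\theta_{t+1}-\theta\rangle&\le\|\tilde\theta_t-\theta\|^2-\|\tilde\theta_{t+1}-\theta\|^2-\|\tilde\theta_{t+1}-\tilde\theta_t\|^2,\\
2\eta_t\langle h_t,\theta_t-\tilde\theta_{t+1}\rangle&\le\|\tilde\theta_{t+1}-\tilde\theta_t\|^2-\|\theta_t-\tilde\theta_{t+1}\|^2,\\
2\eta_t\langle v_t,\theta_t-\tilde\theta_{t+1}\rangle&\le\eta_t^2\|v_t\|^2+\|\theta_t-\tilde\theta_{t+1}\|^2.
\end{aligned}$$

Add them, divide by $2\eta_t$, and sum over $t$. ∎

The case $h_t=0$ is ordinary projected gradient descent.

## Appendix B. Omitted proofs

### B.1 The basic inequality

Consider steps 1–4 of Algorithm 1 with any $\theta_t\in\Theta$ and $w_t\in(0,1/(16mM)]$ that are determined before $i_t$ is drawn. Inside round $t$ we write $i=i_t$. From $p_t=(q_t+u)/2$ we get

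$$p_{t,i}\ge\frac1{2m},\qquad\rho_t\le2,\qquad\frac{q_{t,i}}{p_{t,i}^2}\le m .$$

Step 4 moves $c_{t,i}$ toward $y_t$ by the fraction $mM^2w_t^2q_{t,i}/p_{t,i}^2\le1$. Hence $c_t\in[0,M]^m$ for all $t$, and

$$|r_t|\le\tfrac18,\qquad a_t\le mM^2w_t^2\le\tfrac12.\tag{2}$$

Put $c^*=L(\theta^*)$, $y_t^*=\ell(\theta^*;z_t)$, $W=\sum_tw_t$ and $A=\sum_ta_t$. Define

$$\begin{aligned}
Z_j&=\sum_tw_tL_j(\theta_t)-S_{T,j},&R&=\sum_tw_t\rho_t(1+4r_t)(y_t-y_t^*),\\
\xi_t&=w_t\big(\langle q_t,c_t-c^*\rangle+\rho_t(y_t^*-c_{t,i})\big),&\nu_t&=\frac{q_{t,i}}{p_{t,i}^2}(y_t^*-c_i^*)^2 .
\end{aligned}$$

Direct computation gives

$$\mathbf E_t\xi_t=0,\qquad0\le\nu_t\le mM^2,\qquad\mathbf E_t\nu_t=\sum_j\frac{q_{t,j}}{p_{t,j}}\sigma_j^2\le2V.\tag{3}$$

**Lemma 3.** *We have $\mathbf Ee^{Z_j}\le1$ for every $j$. On every sample path,*

$$W\varepsilon_T\le\max_jZ_j+\log m+2+\sum_t\xi_t+R-A+4\sum_tw_t\sqrt{a_t\nu_t}.\tag{4}$$

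*Proof.* Let $x=w_t(L_j(\theta_t)-c_{t,j})$, so that $x=\mathbf E_t[r_t\mathbf 1\{i_t=j\}]$. The increment of $Z_j$ in round $t$ is $x+\log(1-r_t\mathbf 1\{i_t=j\})$. Its exponential has conditional mean $e^x(1-x)\le1$. This proves the first claim.

By convexity, $WF(\hat\theta)\le\max_{q\in Q}\langle q,S_T\rangle+\max_jZ_j$. Apply Lemma 1 with $h_t=w_tc_t$, and use $(1-r_t)^{-1}-1\le r_t+2r_t^2$. This gives

$$WF(\hat\theta)\le\max_jZ_j+\log m+2A+\sum_tw_t\big(\langle q_t,c_t\rangle+\rho_t(y_t-c_{t,i})\big).$$

The $t$th summand equals $w_t\langle q_t,c^*\rangle+\xi_t+w_t\rho_t(y_t-y_t^*)$, and $\langle q_t,c^*\rangle\le F(\theta^*)$. Writing $k_t=w_t\rho_tr_t$, we obtain

$$W\varepsilon_T\le\max_jZ_j+\log m+2A+\sum_t\xi_t+R+4\sum_tk_t(y_t^*-y_t).\tag{5}$$

Split $y_t^*-y_t=(y_t^*-c_i^*)+(c_i^*-c_{t,i})-(y_t-c_{t,i})$. The definitions give

$$k_t(y_t^*-c_i^*)\le w_t\sqrt{a_t\nu_t},\qquad k_t(y_t-c_{t,i})=a_t.$$

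For the middle part, step 4 gives

$$\|c_{t+1}-c^*\|^2=\|c_t-c^*\|^2-2mM^2k_t(c_i^*-c_{t,i})+m^2M^4k_t^2 .$$

Since $\|c_1-c^*\|^2\le mM^2$ and $k_t^2\le mw_t^2a_t$, summing yields

$$\sum_tk_t(c_i^*-c_{t,i})\le\frac12+\frac A{512}.$$

Substitute these three estimates into (5). The coefficient of $A$ becomes $2-4+\frac1{128}\le-1$. ∎

### B.2 Proof of Theorem 1

If $T<60\lambda$, the claim follows from $\varepsilon_T\le M$. So assume $\gamma\le1$. The parameters satisfy

$$\lambda\ge\max\{2,\log m\},\qquad G^2D^2\bar w^2T\le\lambda^2,\qquad M^2\bar w^2T\le\lambda.\tag{6}$$

**Lemma 4.** *The weights of Algorithm 1 satisfy $w_t\ge w_1/2$ for all $t$, and*

$$\sum_tw_ta_t\le w_1+\gamma W,\qquad A\ge15\lambda-\frac{\gamma W}{2\bar w}-\frac{\log m}{4}.$$

*Proof.* If $w_t\le w_1$, then (2) and (6) give $a_t\le M^2\bar w^2\le\gamma$, so $w_{t+1}\ge w_t$. In every round, $w_{t+1}\ge w_t/2$. Hence $w_t\ge w_1/2$ throughout.

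Step 6 gives $w_ta_t\le w_t-w_{t+1}+\gamma w_t$. Summing proves the first displayed inequality.

If $w_t\le\bar w/2$, the cap is inactive, so

$$\log(w_{t+1}/w_t)\ge\log(1+\gamma)+\log(1-a_t)\ge\gamma/2-2a_t.$$

There are at most $2W/\bar w$ other rounds, and in them $\log(w_{t+1}/w_t)\ge-2a_t$. Therefore

$$\tfrac12\log m\ge\log(w_{T+1}/w_1)\ge\tfrac\gamma2(T-2W/\bar w)-2A .$$

Rearrange and use $\gamma T=60\lambda$. ∎

We now bound the terms of (4).

*The regret.* The multipliers $w_t\rho_t(1+4r_t)$ lie in $[0,3\bar w]$. Convexity, Lemma 2 and (6) give

$$R\le\frac\lambda2+\frac{9G^2D^2\bar w^2T}{2\lambda}\le5\lambda .$$

This holds on every sample path, so it does not matter that $r_t$ depends on $z_t$.

*The martingale.* Given the past, $\xi_t$ has mean zero and lies in an interval of length $4M\bar w$. By Hoeffding's lemma and (6), the variable $Z'=\sum_t\xi_t-2\lambda$ satisfies $\mathbf Ee^{Z'}\le1$.

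*The cross term.* Let $\beta=(\sqrt{VT/\lambda}+M)^{-1}$, a quantity used only in the analysis. We have $0\le\beta w_t\nu_t\le1$. From (3) and the inequality $e^x\le1+2x$ on $[0,1]$, the variable $Z''=\sum_t\beta w_t(\nu_t-4V)$ satisfies $\mathbf Ee^{Z''}\le1$. Moreover, $V\le mM^2/4$ and (6) give $w_1/\beta\le\frac12+\frac1{16}\le1$. By Young's inequality and Lemma 4,

$$4\sum_tw_t\sqrt{a_t\nu_t}\le\frac2\beta\sum_tw_ta_t+2\beta\sum_tw_t\nu_t\le2+2Z''+W\Big(\frac{2\gamma}\beta+8\beta V\Big).$$

*Combining the bounds.* Let $Z=\max\{Z_1,\dots,Z_m,Z',Z''\}$ and

$$\varepsilon_0=\frac{2\gamma}\beta+8\beta V+\frac\gamma{2\bar w}\le30\sqrt{\frac{G^2D^2+M^2\lambda}T}+128\sqrt{\frac{V\lambda}T}+\frac{540Mm\lambda}T .$$

Insert the three estimates and the lower bound on $A$ into (4):

$$W\varepsilon_T\le4Z+\tfrac54\log m+4+7\lambda-15\lambda+W\varepsilon_0\le4(Z-\lambda)+W\varepsilon_0 .$$

We have $\mathbf Ee^{Z-\lambda}\le(m+2)e^{-\lambda}\le\delta$. By Markov's inequality, $\varepsilon_T\le\varepsilon_0$ with probability at least $1-\delta$.

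Finally, $\mathbf E(Z-\lambda)_+\le\delta$, and Lemma 4 gives $W\ge T\bar w/(2\sqrt m)$. For $\delta=1/m$ it follows that

$$\mathbf E[\varepsilon_T]\le\varepsilon_0+\frac{8\sqrt m\,\delta}{T\bar w}\le2\varepsilon_0 .\qquad∎$$

### B.3 Proof of Theorem 2

Lemma 3 applies with $W=wT$. By Jensen's inequality, $\mathbf E\max_jZ_j\le\log m$. Using $4w\sqrt{a_t\nu_t}\le a_t/2+8w^2\nu_t$ and (3), we obtain

$$T\,\mathbf E[\varepsilon_T]\le\frac{2\log m+2}{w}+16wVT+\frac1w\mathbf E\Big[R-\frac A2\Big].\tag{7}$$

The first two terms are $\lesssim Mm\log m+\sqrt{V_0T\log m}$. It remains to bound the third.

Let $b_t=y_t^*-y_t-\langle\nabla\ell(\theta_t;z_t),\theta^*-\theta_t\rangle\ge0$ and $B=\sum_t\rho_tb_t$. Since $1+4r_t\ge\frac12$,

$$R/w\le\sum_t\langle\rho_tg_t,\theta_t-\theta^*\rangle-B/2 .$$

The vectors $g_t$ and $d_{t,j}$ have norm at most $3G/2$, so $\|v_t\|\le6G$. Also $\mathbf E_t[h_t+v_t]=\mathbf E_t[\rho_tg_t]$. Apply Lemma 2 and the inequality $\sum_tx_t(\sum_{s\le t}x_s)^{-1/2}\le2(\sum_tx_t)^{1/2}$ with $x_t=\|v_t\|^2$. This gives

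$$\frac{\mathbf ER}w\le\mathbf E\Big[\frac32D\Big(36G^2+\sum_t\|v_t\|^2\Big)^{1/2}-\frac B2\Big].\tag{8}$$

Let $d_j^*=\nabla L_j(\theta^*)$ and $\alpha=\rho_t/4\le\frac12$. The update of the stored vector gives

$$\|d_{t+1,i}-d_i^*\|^2=(1-\alpha)\|d_{t,i}-d_i^*\|^2+\alpha\|g_t-d_i^*\|^2-\alpha(1-\alpha)\|g_t-d_{t,i}\|^2 .$$

We have $\|v_t\|^2\le16\alpha(1-\alpha)\|g_t-d_{t,i}\|^2$. Telescoping within each group therefore yields

$$\sum_t\|v_t\|^2\le16mG^2+4\sum_t\rho_t\|g_t-d_{i_t}^*\|^2 .$$

Smoothness and convexity imply $\|\nabla\ell(\theta_t;z_t)-\nabla\ell(\theta^*;z_t)\|^2\le2Hb_t$. Hence

$$\|g_t-d_i^*\|^2\le48G^2r_t^2+6Hb_t+3\|\nabla\ell(\theta^*;z_t)-d_i^*\|^2 .$$

Put $Y=\sum_t\rho_t\|\nabla\ell(\theta^*;z_t)-d_{i_t}^*\|^2$, so that $\mathbf EY\le\tau^2T$. Since $\rho_tr_t^2=a_t/p_{t,i}\le2ma_t$,

$$\sum_t\|v_t\|^2\le16mG^2+384mG^2A+24HB+12Y .$$

Insert this into (8) and split the square root. Young's inequality absorbs the term in $\sqrt A$ into $-A/(2w)$ and the term in $\sqrt B$ into $-B/2$. We get

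$$\frac1w\mathbf E\Big[R-\frac A2\Big]\lesssim GD\sqrt m+wmG^2D^2+HD^2+\tau D\sqrt T .$$

Now use $wm\le1/M$ and $GD\sqrt m\le G^2D^2/M+Mm$, and substitute into (7). ∎

### B.4 Proof of Theorem 3

The algorithm draws $mK+N(K+2)\le T$ samples. The hypotheses also give $K\ge4$, $2^K\ge mN$ and $N\gtrsim T/\log T$. Define

$$\chi_t=\max_i|c_{t,i}-L_i(\theta_t)|/\bar\sigma_i .$$

**Lemma 5.** *For every $t\le N$, we have $\mathbf E\chi_t^2\le32$.*

*Proof.* Fix $i$ and $s\le t$. Let $E_s$ be the event that the batch of group $i$ used in round $t$ was first used in round $s$.

Generate each selection $i_k$ in two stages. First draw a candidate from $q_k$ conditioned on being different from $i$. Then replace the candidate by $i$ with probability $q_{k,i}$.

Condition on a history in which a new batch of group $i$ is about to be drawn for round $s$. From round $s$ onward, run a shadow process with the same randomness that never makes the replacement. The law of each candidate depends only on the scores and medians of the groups other than $i$. Because $p$ and the step sizes are fixed, the shadow process updates these quantities and its iterate without reading batch $i$. Thus its iterate $\theta_t'$ is conditionally independent of that batch. On $E_s$ no replacement occurs in rounds $s,\dots,t-1$, so $\theta_t=\theta_t'$.

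Let $x\ge1$. By Chebyshev's inequality, each stored loss at $\theta_t'$ deviates from $L_i(\theta_t')$ by more than $x\bar\sigma_i$ with probability at most $x^{-2}$, independently given $\theta_t'$. The median deviates this much only if at least $K/2$ of them do. Hence

$$\Pr\big(E_s,\ |c_{t,i}-L_i(\theta_t)|>x\bar\sigma_i\big)\le(2/x)^K .$$

Summing over $i$ and $s$ gives $\Pr(\chi_t>x)\le mN(2/x)^K\le(4/x)^4$ for $x\ge4$. Therefore $\mathbf E\chi_t^2\le16+\int_4^\infty2x(4/x)^4\,dx=32$. ∎

Let $X_{t,i}=r_t\mathbf 1\{j_t=i\}$ and $\omega_t=w^2\bar V(1+\chi_t^2)$. Conditioning on the past, including the stored batches,

$$\mathbf E_tX_{t,i}=w(L_i(\theta_t)-c_{t,i}),\qquad\mathbf E_tX_{t,i}^2\le\omega_t .$$

For all real $x$ we have $e^{\pm\psi(x)}\le1\pm x+x^2$. The inequality with the minus sign shows that $\exp\big(\sum_t(wL_i(\theta_t)-\omega_t)-S_{N,i}\big)$ has mean at most one for each $i$. By convexity and Jensen's inequality,

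$$wN\,\mathbf EF(\hat\theta)\le\mathbf E\max_iS_{N,i}+\log m+\sum_t\mathbf E\omega_t .$$

Lemma 1 and the inequality with the plus sign give

$$\mathbf E\max_iS_{N,i}\le\log m+\sum_t\mathbf E\big[w\langle q_t,L(\theta_t)\rangle+\omega_t\big].$$

Convexity and Lemma 2 give $\sum_t\mathbf E\langle q_t,L(\theta_t)\rangle\le NF(\theta^*)+GD\sqrt N$. Combining these three bounds with Lemma 5,

$$\mathbf E[\varepsilon_T]\le\frac{GD}{\sqrt N}+\frac{2\log m}{wN}+66w\bar V=\frac{GD+68\sqrt{\bar V\log m}}{\sqrt N}.\qquad∎$$

## Appendix C. Omitted proofs in Section 4

Fix an algorithm. Let $\kappa=\log(1/\delta)$, and let $T_i$ be its number of calls to group $i$. In all our instances, a sample $z$ is an affine function on $\Theta$ and $\ell(\theta;z)=z(\theta)$. Theorem 4 follows by taking the largest of the three bounds below.

**The Lipschitz term.** Let $n=2T$, $h=\min\{D/\sqrt n,M/G\}$ and $\Theta=[0,h]^n$. Draw $b\in\{0,1\}^n$ uniformly. Every group returns the function $G|\theta_j-hb_j|$ for a uniformly random $j$. This function is affine on $\Theta$. The optimum $hb$ has zero loss, so all $\sigma_i$ vanish.

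At least half of the bits of $b$ are never observed, so $\mathbf E[\varepsilon_T]\ge Gh/4$. Since $\varepsilon_T\le Gh$, there is a fixed $b$ for which, with probability at least $1/7>\delta$,

$$\varepsilon_T\ge\frac{Gh}8=\frac18\min\Big\{\frac{GD}{\sqrt{2T}},M\Big\}.$$

**The range term.** Let $\Theta=[0,D]$, and write $x=\theta/D$ and $\hat x=\hat\theta/D$. In the null instance, all losses are zero. Choose $i$ with $\mathbf E_0T_i\le T/m$ under this instance, and let $\pi=\min\{1/2,m\kappa/(4T)\}$.

Define two alternatives in which group $i$ returns a nonzero function with probability $\pi$. This function is $Mx$ in the first alternative and $M(1-x)$ in the second. Both functions are $G$-Lipschitz, and both instances have zero loss at their optimum. The gap is at least $\pi M/2$ if $\hat x\ge1/2$ in the first alternative, or if $\hat x<1/2$ in the second.

Count only runs in which every sample is zero. By Jensen's inequality, the probabilities of these two events sum to at least

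$$\mathbf E_0(1-\pi)^{T_i}\ge(1-\pi)^{T/m}\ge e^{-2\pi T/m}\ge\sqrt\delta>2\delta .$$

So one alternative has $\varepsilon_T\ge\min\{M/4,Mm\kappa/(8T)\}$ with probability greater than $\delta$. This already proves the theorem when $T<m\kappa$.

**The variance term.** Assume $T\ge m\kappa$ and $V_s>0$. Relabel the groups so that $s_1$ is smallest, and let

$$I=\{i\ge2:s_i^2\ge V_s/(4m)\},\qquad\epsilon=\tfrac1{16}\sqrt{V_s\kappa/T}\le M/32 .$$

Then $\sum_{i\in I}s_i^2\ge V_s-V_s/m-V_s/4\ge V_s/4$.

Keep $\Theta=[0,D]$. In the null instance, group 1 returns $M/2+\epsilon x$. Each group $i\ge2$ returns

$$M/2+\epsilon(1-x)+s_i\zeta/2,$$

where $\zeta$ is a uniform random sign. Some $i\in I$ has $\mathbf E_0T_i\le4Ts_i^2/V_s$. In the alternative instance, the sign in this group has mean $\mu=2\epsilon/s_i\le1/4$, which raises its risk by $\epsilon$. Both instances satisfy Assumption 1 and obey the variance bounds at every $\theta$.

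The two objectives are $M/2+\epsilon\max\{x,1-x\}$ and $M/2+\epsilon(2-x)$. Hence the gap is at least $\epsilon/4$ if $\hat x\ge3/4$ under the null, or if $\hat x<3/4$ under the alternative.

Let $\mathbb P_0,\mathbb P_1$ be the laws of the whole run under the two instances. By the chain rule,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=-\tfrac12\log(1-\mu^2)\,\mathbf E_0T_i\le\mu^2\,\mathbf E_0T_i\le\frac{16T\epsilon^2}{V_s}=\frac\kappa{16}.$$

The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that

$$\mathbb P_0(E)+\mathbb P_1(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}$$

for every event $E$. Take $E=\{\hat x\ge3/4\}$. One of the two instances then has $\varepsilon_T\ge\epsilon/4$ with probability at least $\frac14\delta^{1/16}>\delta$. ∎
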